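# Parity, Attention Rank, and Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozachinskiy, Steifer and Wałęga proved that a one-layer transformer cannot compute PARITY, even with exact real arithmetic and an arbitrary positional encoding. We show that under causal masking this is the first case of a lower bound that holds at every depth.

The *rank* of an attention head in a given position is the rank of its exponential kernel on the queries it can issue there and the keys it can meet. On binary inputs, a first-layer head has rank at most 2. We prove that a causal softmax transformer of bounded rank, with any constant number of layers, computes PARITY on at most a $1/2+o(1)$ fraction of inputs. It is likewise no better than guessing on the word problem of any finite group. Nothing is assumed about precision, margin or positional encoding. In particular, context-dependent queries are necessary for PARITY, and context-dependent keys and values cannot replace them.

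We deduce that the regular languages recognized with bounded rank are exactly those in $\mathrm{AC}^0$. We also show that little room for improvement remains: rank $O(\log^* n)$ suffices for PARITY, and rank 1 suffices for average sensitivity $n-O(\log^* n)$.

## 1 Introduction

Suppose that a neural network provably cannot represent the function we want it to learn. The usual remedy is to add layers. But a deeper network differs from a shallow one in many ways, and a depth lower bound does not say which difference matters. In a transformer, a second layer lets the queries, the keys and the values all depend on the context. We ask which of these is needed for PARITY, the task of deciding whether a binary word has an odd number of ones.

Hahn [10] showed that PARITY is out of reach for unique hard attention, and Chiang and Cholak [3] computed it with two layers of softmax attention. Kozachinskiy, Steifer and Wałęga [15] then proved that one softmax layer is not enough, because it only computes functions of average sensitivity $\sqrt n\,(\log n)^{O(1)}$. Their theorem allows infinite precision and any positional encoding. They also gave a four-layer construction that works under causal masking.

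Several refinements have followed. Hsu [11] and Rajaraman, Sundaram and Tesfaye [18] bounded the number of heads that one layer needs. The proof of the asymptotic Gotsman–Linial conjecture [17] removes the logarithmic factor from the argument of [15]. On the positive side, Xie et al. [23] gave further two-layer constructions. One of them has *frozen keys and values*, meaning that these depend only on the token, its position and the input length.

The lower bounds just mentioned concern one layer. Those known for deeper models restrict the positional encoding or the arithmetic. Huang et al. [12] treat counting programs with periodic and local positional information, and Sälzer et al. [19] treat average-hard attention without positional encoding. The PARITY lower bounds for linear recurrent networks in [9, 14, 20] assume finite precision. Methods based on VC dimension do handle real-valued transformers [6], but PARITY has constant Split-VC dimension [15].

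**Our results.** We isolate a property of the first layer, bounded attention rank, and prove that it makes PARITY impossible for causal transformers of *any* constant depth (Theorem 4). The bound holds on average and for every finite group. It only needs the rank to be bounded in the last $O(1)$ positions. To our knowledge, it is the first PARITY lower bound for multi-layer softmax transformers that leaves precision, margin and positional encoding unrestricted.

The impossibility result of [15] is the one-layer case. Another case is that of *frozen queries*, with keys and values computed from the context in the usual way. So freezing the queries destroys PARITY at every depth, while freezing both keys and values does not.

Next, we determine the regular languages recognized with bounded rank: they are precisely the regular languages in $\mathrm{AC}^0$ (Theorem 9).

Finally, we give a construction that limits further improvements (Theorem 11). Five layers compute PARITY with rank $O(\log^* n)$, and more layers reduce the rank further. Four layers of rank 1 reach average sensitivity $n-O(\log^* n)$, so no sublinear sensitivity bound could prove our theorem.

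The proof has two steps. The first rewrites low-rank attention in terms of running sums, an idea we take from linear attention [13] and its Nyström variant [24]. This does not give a recurrent network of fixed dimension, because every position needs its own sums. It gives a cascade, loosely in the sense of Krohn and Rhodes [16], with an unbounded number of real registers. The second step, which is the main one, shows that such a cascade cannot track a group.

**Organization of the paper.** Section 2 fixes the definitions. Section 3 proves the lower bound, Section 4 treats regular languages, and Section 5 gives the construction.

## 2 Background

**Transformers.** We use the causally masked model of [15]. A transformer $T$ has $C$ layers, $H$ heads per layer, dimension $d$, and a finite vocabulary $\mathcal V$ containing a symbol $\bot$ and the input alphabet $\Sigma$. On input $x\in\Sigma^n$, position $j$ starts with the vector $\alpha_j=\mathrm E(x_j,j,n)\in\mathbb R^d$, where $\mathrm E$ is an arbitrary function.

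A head with matrices $Q,K,V$ forms the query $q_j=Q\alpha_j$, the key $k_j=K\alpha_j$ and the value $v_j=V\alpha_j$. In position $j$ it returns
$$
\frac{\sum_{i\le j}\kappa(k_i,q_j)\,v_i}{\sum_{i\le j}\kappa(k_i,q_j)},\qquad\text{where }\ \kappa(k,q)=\exp\big(\langle k,q\rangle/\sqrt d\big).
$$
A linear map combines the results of the heads into $h_j\in\mathbb R^d$, and the layer replaces $\alpha_j$ by $W_2\,\mathrm{ReLU}(W_1(h_j+\alpha_j)+b_1)+b_2$. After the last layer, a linear map of $\alpha_n$ gives a score to each token. The output $T(x)$ is the token with the highest score, or $\bot$ in case of a tie.

The embedding has *standard form* if it is the sum of a token embedding in $\{0,1\}^d$ and a positional encoding $\mathrm{PE}(j,n)$. It is *length-independent* if $\mathrm{PE}$ does not depend on $n$.

**Attention Rank.** Fix a length $n$, a position $j$ and a head. As the input ranges over $\Sigma^n$, let $\mathcal Q$ be the set of queries of this head in position $j$, and let $\mathcal K$ be the set of its keys in positions $1,\dots,j$. The *rank* of the head in position $j$ is the rank of the matrix
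$$\big(\kappa(k,q)\big)_{k\in\mathcal K,\ q\in\mathcal Q}.$$
The rank of $T$ on length $n$ is the maximum over all heads and positions. We say that $T$ has *bounded rank* if this is $O(1)$ as $n\to\infty$.

The rank is at most $\min\{|\mathcal Q|,|\mathcal K|\}$. A head has *frozen queries* if $q_j$ is determined by $x_j$, $j$ and $n$. Such a head has rank at most $|\Sigma|$, whatever its keys and values are. Every head of the first layer has frozen queries.

**Definable Functions.** A function is *definable* if its graph is described by a first-order formula over $(\mathbb R,<,+,\cdot,\exp)$ with real constants. Finite sets, such as $\mathcal V$, are identified with sets of integers, and we put $x/0=0$. Definable functions are closed under composition and case distinctions. The supremum of a bounded definable function over some of its variables, ranging over a definable set, is again definable.

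Wilkie [22] proved that this structure is o-minimal. Together with the monotonicity and uniform finiteness theorems [21, Chapter 3], this gives the only fact about it that we need.

**Theorem 1 ([21, 22]).** *Let $f\colon\mathbb R^a\times\mathbb R\to\mathbb R$ be definable. There is a number $M$ such that, for every $u\in\mathbb R^a$, the line splits into at most $M$ points and intervals on which $f(u,\cdot)$ is monotone. In particular, if $f$ is bounded, then the total variation of $f(u,\cdot)$ is bounded independently of $u$.*

**Cascades.** A *cascade* over a finite alphabet $\Sigma$ consists of:

- finite sets $I_0\subseteq I_1\subseteq I_2\subseteq\cdots$ of *registers*, each register having a *level* in a fixed range $\{0,\dots,L\}$;
- for every $t\ge1$ and $a\in\Sigma$, a map $F_t^a\colon\mathbb R^{I_t}\to\mathbb R^{I_{t-1}}$ of the form
$$F_t^a(s)_i=s_i+\delta_{t,a,i}(s),$$
where the increment $\delta_{t,a,i}$ is definable and depends only on registers of level strictly below that of $i$.

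The time $t$ counts the letters that are *still to be read*. For a state $s\in\mathbb R^{I_t}$ and a word $z$ of length $m\le t$, we write
$$s^z=F^{z_m}_{t-m+1}\circ\dots\circ F^{z_1}_t(s).$$
Both the number of registers and the length of the defining formulas may grow arbitrarily with $t$.

## 3 Causal Transformers of Bounded Rank Cannot Compute PARITY

Our first lemma says that a single cascade simulates all transformers of a given size and rank. The transformer and the beginning of the input only affect the initial state.

**Lemma 2.** *Fix $\Sigma,\mathcal V,C,H,d$ and $B$. There is a cascade over $\Sigma$, with $|I_0|=1$, that has the following property. Let $T$ be a transformer of this size, let $1\le t\le n$, and assume that on length $n$ all heads have rank at most $B$ in the last $t$ positions. Then for every $y\in\Sigma^{n-t}$ there is a state $s\in\mathbb R^{I_t}$ with $s^z=T(yz)$ for all $z\in\Sigma^t$.*

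The second lemma says that no initial state lets a cascade multiply in a group. For a word $z$ over a group, let $\bar z$ be the product of its letters.

**Lemma 3.** *Take a cascade over a finite group $\Gamma$ and a definable function $\psi\colon\mathbb R^{I_0}\to\Gamma$. Then, for uniformly random $z\in\Gamma^m$,*
$$
\sup_{g\in\Gamma,\ s\in\mathbb R^{I_m}}\ \Big|\Pr_z\big[\psi(s^z)=g\bar z\big]-\frac1{|\Gamma|}\Big|\ \longrightarrow\ 0\qquad\text{as }m\to\infty .
$$

Together they give our main result.

**Theorem 4.** *Fix a finite group $\Gamma$ as the input alphabet, and fix $\mathcal V,C,H,d,B$ and $\varepsilon>0$. There is a number $m$ such that the following holds for every $n\ge m$ and every causal transformer $T$ of this size. If on length $n$ all heads have rank at most $B$ in the last $m$ positions, then*
$$\Pr_{x\in\Gamma^n}\big[T(x)=\bar x\big]\le\frac1{|\Gamma|}+\varepsilon .$$

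Taking $\Gamma=\mathbb Z_2$, we obtain:

**Corollary 5.** *A causal transformer of bounded rank, with any number of layers, agrees with PARITY on at most a $1/2+o(1)$ fraction of $\{0,1\}^n$. This applies to every transformer with frozen queries, and so to every one-layer transformer.*

**Remark 6.** The proof gives the bound for each fixed choice of the first $n-m$ tokens, and it places no condition on the heads in these positions. Thus no prompt helps, however long it is.

**Remark 7.** About the position-wise maps, the proof only uses that they are definable. One may therefore add layer normalization, sigmoids or deeper feed-forward networks. One may also round the queries, or the keys, to a fixed finite set. Either rounding makes the rank bounded, so it rules out PARITY even if everything else is computed exactly.

**Remark 8.** Causal masking is essential. With full attention, two layers of rank 1 compute PARITY [23, Proposition 2], following the idea of [3]. For one layer, the two kinds of attention coincide.

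### 3.1 Proof of Lemma 2

A matrix of rank $r$ is recovered from $r$ of its rows and $r$ of its columns, using the inverse of a nonsingular $r\times r$ submatrix. So if a head has rank at most $B$ in some position, there are vectors $\hat q_1,\dots,\hat q_B,\hat k_1,\dots,\hat k_B\in\mathbb R^d$ and a matrix $M\in\mathbb R^{B\times B}$, padded with zeros if necessary, such that
$$
\kappa(k,q)=\sum_{b=1}^B\mu_b(q)\,\kappa(k,\hat q_b),\qquad \mu_b(q)=\sum_{c=1}^BM_{bc}\,\kappa(\hat k_c,q),\tag{1}
$$
for all $k\in\mathcal K$ and $q\in\mathcal Q$. We call $(\hat q,\hat k,M)$ the *reference data* of this head in this position.

We number positions from the end, so that position $j$ has index $\tau=n-j+1$. The registers and their intended contents are as follows.

- *Level 0* holds the weights of $T$. For every index $\tau$, it also holds the embeddings of all letters in that position and the reference data of all heads in that position.
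- *Level $\ell\in\{1,\dots,C\}$* holds, for every index $\tau$, every head of layer $\ell$ and every $b\le B$, the sums
$$Y_{\tau,b}=\sum_i\kappa(k_i,\hat q_{\tau,b})\,v_i\in\mathbb R^d,\qquad Z_{\tau,b}=\sum_i\kappa(k_i,\hat q_{\tau,b}).$$
Here $i$ ranges over the positions already read, and $\hat q_{\tau,b}$ comes from the reference data for index $\tau$.
- *Level $C+1$* holds one output register, initially 0.

The set $I_0$ contains just the output register. For $t\ge1$, the set $I_t$ also contains the weights and all registers with index $\tau\le t$.

The map $F_t^a$ reads the letter $a$ in the position with index $t$. It computes the vectors $\alpha^0,\dots,\alpha^C$ that this position has after $0,\dots,C$ layers. The vector $\alpha^0$ is stored at level 0. Given $\alpha^{\ell-1}$, we obtain the query $q$, the key $k$ and the value $v$ of each head of layer $\ell$. By (1), this head returns
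$$
\frac{\kappa(k,q)\,v+\sum_b\mu_b(q)\,Y_{t,b}}{\kappa(k,q)+\sum_b\mu_b(q)\,Z_{t,b}} .
$$
The rest of the layer then gives $\alpha^\ell$. We use these formulas on all states, whether or not they come from a transformer. By induction, $\alpha^\ell$ is a definable function of the registers of level at most $\ell$.

The increments are now clear. Level 0 does not change. For each head of layer $\ell$ and each $\tau<t$, we add $\kappa(k,\hat q_{\tau,b})v$ to $Y_{\tau,b}$ and $\kappa(k,\hat q_{\tau,b})$ to $Z_{\tau,b}$. These quantities depend only on $\alpha^{\ell-1}$ and on level 0, hence only on levels below $\ell$. If $t=1$, we add the output token, a definable function of $\alpha^C$ and the weights, to the output register.

This is a cascade, and it does not depend on $T$ or $n$. Given $T$, $n$ and $y$, fill the registers with their intended contents after reading $y$. By causal masking, these contents do not depend on the remaining letters $z$. Each step preserves the intended contents, so $s^z=T(yz)$. ∎

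### 3.2 Proof of Lemma 3

Let $N=|\Gamma|$. We may assume that $N\ge2$. A *test at time $t$* is a bounded definable function $f\colon\Gamma\times\mathbb R^{I_t}\to\mathbb R$ such that
$$\sum_{g\in\Gamma}f(g,s)=0\quad\text{for all }s.$$
If $f$ is a test at time $t$, then
$$(Df)(g,s)=\frac1N\sum_{a\in\Gamma}f\big(ga,F^a_{t+1}(s)\big)$$
is a test at time $t+1$, and $\|Df\|\le\|f\|$ in the supremum norm. Iterating gives $(D^mf)(g,s)=\mathbb E_z\,f(g\bar z,s^z)$, where $z\in\Gamma^m$ is uniform. We will show that
$$\|D^mf\|\to0\quad\text{for every test }f.\tag{2}$$
The lemma is the case $f(g,s)=\mathbb I\{\psi(s)=g\}-1/N$.

**The induction.** For a finite set $J$ of registers of level $\ell$, let $R(\ell,J)$ consist of $J$ and all registers of level below $\ell$. The new values of the registers in $R(\ell,J)$ depend only on the old values of registers in $R(\ell,J)$. So if $f$ depends only on $g$ and these registers, then so does $Df$. Call $R(\ell,J)$ *good* if (2) holds for all such tests, at all times.

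The set $R(0,\varnothing)$ is empty. It is good, because $Df=0$ when $f$ depends only on $g$. Next, if $R(\ell,J)$ is good for all finite $J$, then $R(\ell+1,\varnothing)$ is good, because any one test involves only finitely many registers. As there are finitely many levels, it remains to prove the following step.

> If $R=R(\ell,J)$ is good and $i$ is another register of level $\ell$, then $R\cup\{i\}$ is good.

Let $f$ be a test at time $t$ that depends only on $g$ and $R\cup\{i\}$. We may assume that $i\in I_t$. Write $f_m=D^mf$ as $f_m(g,u,w)$, where $u$ lists the registers in $R\cap I_{t+m}$ and $w$ is the value of register $i$. Reading a word $z$ changes $(u,w)$ into $(u^z,\,w+\Delta_z(u))$, where the shift $\Delta_z(u)$ does not depend on $w$.

**A family of potentials.** Let $c_1,\dots,c_N$ list the elements of $\Gamma$, and extend this sequence periodically. Note that $c_r\ne c_{r+1}$ for all $r$. For $r\ge0$, define
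$$
\Phi_{m,r}(g,u)=\sup_{w_1\le\dots\le w_r}\ \sum_{j=1}^rf_m(c_jg,u,w_j),\qquad\varphi_{m,r}=\sup_{g,u}\Phi_{m,r}(g,u).
$$
Each $\Phi_{m,r}$ is definable and is bounded in absolute value by $r\|f\|$. Also, $\varphi_{m,0}=0$ and $\varphi_{m,1}=\sup f_m$.

A common shift preserves the order of $w_1,\dots,w_r$. Therefore, for uniform $z\in\Gamma^{m'}$,
$$
\Phi_{m+m',r}(g,u)\le\mathbb E_z\,\Phi_{m,r}(g\bar z,u^z).\tag{3}
$$
In particular, $\varphi_{m,r}$ is nonincreasing in $m$, and so it has a finite limit $\varphi_r$. We show that the sequence $\varphi_0,\varphi_1,\dots$ is bounded above and convex.

**The sequence is bounded above.** By Theorem 1, there is a number $V_0$ that bounds the total variation of $f(g,u,\cdot)$ for all $g$ and $u$. Cut the sum defining $\Phi_{0,r}$ into runs of $N$ consecutive terms, leaving fewer than $N$ terms over.

In a run $j=e+1,\dots,e+N$, the element $c_jg$ takes every value in $\Gamma$ once. Since $f$ sums to zero over $\Gamma$, the run contributes
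$$
\sum_{j=e+1}^{e+N}\big(f(c_jg,u,w_j)-f(c_jg,u,w_{e+1})\big).
$$
This is at most the sum, over $g'\in\Gamma$, of the variation of $f(g',u,\cdot)$ on $[w_{e+1},w_{e+N}]$. These intervals follow one another along the line, so all the runs together contribute at most $NV_0$. Hence
$$\varphi_r\le\varphi_{0,r}\le NV_0+N\|f\|\quad\text{for all }r.\tag{4}$$

**The sequence is convex.** We claim that for all $m$, $u$ and $r\ge1$,
$$
\sum_{g\in\Gamma}\Phi_{m,r}(g,u)\le\varphi_{m,r-1}+\varphi_{m,r+1}+(N-2)\,\varphi_{m,r}.\tag{5}
$$
For each $g$, choose any tuple $w^g_1\le\dots\le w^g_r$ and form the sum $\sum_jf_m(c_jg,u,w_j^g)$. Let $g^*$ be an element for which the last entry $w_r^{g^*}$ is largest. Define $g'$ by $c_{r+1}g'=c_rg^*$, so that $g'\ne g^*$. Now move the term
$$f_m(c_rg^*,u,w_r^{g^*})=f_m(c_{r+1}g',u,w_r^{g^*})$$
from the end of the sum for $g^*$ to the end of the sum for $g'$.

The shortened sum is at most $\varphi_{m,r-1}$. The lengthened sum still has its points in order, so it is at most $\varphi_{m,r+1}$. Each of the other $N-2$ sums is at most $\varphi_{m,r}$. The total has not changed, and taking suprema over the tuples proves (5).

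We now use the induction hypothesis. Fix $m$ and $r\ge 1$, and write
$$\Phi_{m,r}(g,u)=\overline\Phi(u)+h(g,u),\qquad\overline\Phi(u)=\frac1N\sum_{g\in\Gamma}\Phi_{m,r}(g,u).$$
The function $h$ is a test at time $t+m$, and it does not involve register $i$. Since $R$ is good, $\|D^{m'}h\|\to0$ as $m'\to\infty$. By (3) and (5),
$$
\varphi_{m+m',r}\le\frac{\varphi_{m,r-1}+\varphi_{m,r+1}+(N-2)\,\varphi_{m,r}}N+\|D^{m'}h\| .
$$
Letting first $m'\to\infty$ and then $m\to\infty$, we obtain $2\varphi_r\le\varphi_{r-1}+\varphi_{r+1}$.

**Conclusion.** Convexity and $\varphi_0=0$ give $\varphi_r\ge r\varphi_1$ for all $r$. By (4), this forces $\varphi_1\le0$. Since $f_m$ sums to zero over $\Gamma$, we have
$$\|f_m\|\le(N-1)\sup f_m=(N-1)\,\varphi_{m,1}.$$
Thus $\|f_m\|\to0$, which completes the induction step. ∎

### 3.3 Deriving Theorem 4 from Lemmas 2 and 3

Take the cascade of Lemma 2 for $\Sigma=\Gamma$. Let $\psi$ return the content of the output register if that is an element of $\Gamma$, and the identity of $\Gamma$ otherwise. Choose $m\ge1$ so that the supremum in Lemma 3 is at most $\varepsilon$. This choice does not depend on $T$ or $n$.

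For each $y\in\Gamma^{n-m}$, Lemma 2 provides a state $s$ with $s^z=T(yz)$ for all $z\in\Gamma^m$. Hence
$$\Pr_z\big[T(yz)=\bar y\bar z\big]\le\Pr_z\big[\psi(s^z)=\bar y\bar z\big]\le\frac1{|\Gamma|}+\varepsilon .$$
Averaging over $y$ proves the theorem. ∎

## 4 Regular Languages of Bounded-Rank Transformers

A transformer *recognizes* a language $\mathcal L\subseteq\Sigma^+$ if it outputs 1 on $\mathcal L$ and 0 on all other nonempty words.

**Theorem 9.** *For a regular language $\mathcal L\subseteq\Sigma^+$, the following are equivalent.*

1. *$\mathcal L$ is recognized by a causal transformer of bounded rank.*
2. *$\mathcal L$ belongs to $\mathrm{AC}^0$.*
3. *$\mathcal L$ is recognized by a causal transformer of rank 1 with a standard-form embedding whose positional encoding is length-independent and polynomially bounded.*

The new part is that 1 implies 2. That 2 implies 3 is essentially the simulation of temporal logic by Yang, Strobl, Chiang and Angluin [25]. We include it in order to check the rank.

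We rely on two classical results. Let $\eta$ be the syntactic morphism of $\mathcal L$. Barrington, Compton, Straubing and Thérien [1] proved that three conditions are equivalent:

- $\mathcal L\in\mathrm{AC}^0$;
- no set $\eta(\Sigma^b)$ with $b\ge1$ contains a nontrivial group;
- $\mathcal L$ is first-order definable from the letters, the order of positions, and their residues modulo a fixed number.

Kamp's theorem, in the form given in [8] (see also [5]), turns such a definition into a temporal formula evaluated at the last position. The formula is built from letter and residue tests using Boolean connectives and the operators *previous* and *since*.

All our constructions follow the same conventions. Stored coordinates are nonnegative, so the feed-forward networks can copy them. Heads write into unused coordinates, and $d$ is a large enough constant. A final bit $y$ stored as $\omega y$, with $\omega>0$ available in the positional encoding, is output by giving the tokens 1 and 0 the scores $\pm(2\omega y-\omega)$ and all other tokens the score 0.

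*Proof of Theorem 9.* Clearly 3 implies 1.

*1 implies 2.* Suppose that $T$ has bounded rank and recognizes a regular language $\mathcal L\notin\mathrm{AC}^0$. Take a nontrivial group $\Gamma\subseteq\eta(\Sigma^b)$, and for each $a\in\Gamma$ a word $w_a\in\Sigma^b$ with $\eta(w_a)=a$. Distinct elements of the syntactic monoid are distinguished by some context. So there are words $y,y'$ such that
$$T(y\,w_{z_1}\cdots w_{z_m}\,y')=\chi(\bar z)\quad\text{for all }m\ge1\text{ and }z\in\Gamma^m,$$
where $\chi\colon\Gamma\to\{0,1\}$ is not constant. Pick $g_0,g_1\in\Gamma$ with $\chi(g_0)=0$ and $\chi(g_1)=1$.

Take the cascade of Lemma 2 and look at it only at the times $|y'|+mb$, letting a letter $a\in\Gamma$ act as the word $w_a$. This gives a cascade over $\Gamma$, since the total increment of a register over $b$ steps is definable and still depends only on lower levels. Let $\psi$ run the original cascade on $y'$, and return $g_1$ if the output is 1 and $g_0$ otherwise.

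For every $m$, Lemma 2 gives a state $s$ such that $\psi(s^z)=\bar z$ whenever $\bar z\in\{g_0,g_1\}$. This event has probability $2/|\Gamma|$, which contradicts Lemma 3.

*2 implies 3.* The positional encoding of position $i$ consists of $1$, $i$, $i^2$, the indicator of $i=1$, and the indicators of the residues. Tokens are embedded as unit vectors. We compute the exact truth value of every subformula in every position, using a constant number of layers for each. Boolean connectives are handled by the feed-forward networks.

For "previous $\phi$", position $j$ gives position $i$ the logit $10\big(2i(j-1)-i^2\big)$. For $j\ge2$ this is largest at $i=j-1$. The head reads $\phi$, and the result is afterwards set to false when $j=1$.

The formula "$\phi$ since $\phi'$" holds at $j$ if $\phi'$ holds at some $i\le j$ and $\phi$ holds at $i+1,\dots,j$. Let $\beta_i$ be the truth value of $\phi'\vee\neg\phi$ at $i$, and use the logit $10(i+j\beta_i)$. It is largest at the last position with $\beta_i=1$, or at $j$ if there is none. In both cases, the required truth value is that of $\phi'$ in the maximizing position, so the head reads $\phi'$.

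In both heads the logits are multiples of 10, the maximum is attained once, and every other value is attained at most twice. The result $h$ is therefore within $2\sum_{r\ge1}e^{-10r}<1/4$ of the desired bit, and $\mathrm{ReLU}(2h-\frac12)-\mathrm{ReLU}(2h-\frac32)$ recovers that bit exactly. Every query depends only on $j$, so the rank is 1. ∎

## 5 A Construction for PARITY with Nearly Constant Rank

By Corollary 5, the rank of a causal transformer for PARITY must be unbounded. We now show that it can grow extremely slowly. We need the following counting layer, a variant of the first layer in [3].

**Lemma 10.** *Suppose that each position $i$ stores $\omega y_i$, where $y_i\in\{0,1\}$ and $\omega=\omega(n)\in(0,1]$. For each $n$, fix disjoint nonempty sets of positions, called bins. Assign to some positions $j$ a bin $G_j\subseteq\{1,\dots,j\}$ and an integer $0\le e_j\le2n$. Then one layer, with a single head of rank 1 and weights independent of $n$, can store $\omega'y'_j$ in every position $j$. Here $\omega'=\omega/(4n)$, and $y'_j=1$ exactly when $j$ has an assignment and $\sum_{i\in G_j}y_i=e_j$. The layer uses $O(1)$ positional coordinates, each bounded by a polynomial in $n$.*

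*Proof.* Number the bins $1,2,\dots$. Let $\gamma_i$ be the number of the bin containing $i$, and let $\gamma'_j$ be the number of $G_j$, using 0 when there is none. Use the logit $2n(2\gamma_i\gamma'_j-\gamma_i^2)$, whose query depends only on the position, and the value $\omega y_i$. Let $h_j$ be the result.

If $j$ has an assignment, the members of $G_j$ have equal logits, and all other logits are smaller by at least $2n$. So $h_j$ differs from $\omega\sum_{i\in G_j}y_i/|G_j|$ by at most $\omega ne^{-2n}\le\omega'$.

Put $\xi=h_j-\omega e_j/|G_j|$ if $j$ has an assignment, and $\xi=h_j-2$ otherwise. Then $|\xi|\le\omega'$ if $y'_j=1$, and $|\xi|\ge3\omega'$ if $y'_j=0$. Hence
$$
\omega'y_j'=\mathrm{ReLU}(\xi+2\omega')-\mathrm{ReLU}(\xi+\omega')-\mathrm{ReLU}(\xi-\omega')+\mathrm{ReLU}(\xi-2\omega').
$$
All quantities that depend only on the position and on $n$ are supplied by the positional encoding. ∎

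Write $A^{(r)}$ for the $r$-fold iterate of a function $A$. Define
$$A_1(a)=2a,\qquad A_{k+1}(a)=A_k^{(a)}(a),\qquad\lambda_k(n)=\min\{a\ge1:A_k(a)\ge n\}.$$
Thus $\lambda_2(n)=O(\log n)$ and $\lambda_3(n)=O(\log^*n)$. The nested blocks below are in the spirit of the prefix circuits of Chandra, Fortune and Lipton [2].

**Theorem 11.** *Fix $k\ge2$ and let $p=p(n)=\min\{n,\,2^k\lambda_k(n)\}$.*

*(a) A causal transformer with $k+1$ layers and rank 1 computes the parity of the first $n-p$ bits. This function has average sensitivity $n-p$.*

*(b) A causal transformer with $k+2$ layers and rank at most $p$ computes PARITY.*

*Both have a standard-form embedding whose positional encoding depends on $n$ and is bounded by a polynomial in $n$.*

Every primitive recursive function is eventually dominated by some $A_k$. So no lower bound on the rank that holds at all constant depths can grow as fast as the inverse of a primitive recursive function.

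*Proof.* (a) We again index positions from the end by $\tau=n-j+1$, so that earlier positions have larger indices. If $p=n$, we make no assignments, and the output is 0. Otherwise, put $a_0=\lambda_k(n)$. For each $\ell=1,\dots,k$, and each $a\in\{A_\ell^{(r)}(a_0):r\ge0\}$ with $2^ka<n$, define a *block* and its *workspace*:
$$
X_{\ell,a}=\{\tau\le n:\ 2^ka<\tau\le2^kA_\ell(a)\},\qquad U_{\ell,a}=\{\tau:\ 2^{k-\ell}a<\tau\le2^{k-\ell+1}a\}.
$$
For fixed $\ell$, the blocks partition $\{p+1,\dots,n\}$, and the workspaces are disjoint because $A_\ell(a)\ge2a$. For $\ell\ge2$, the block $X_{\ell,a}$ is a union of at most $a$ blocks $X_{\ell-1,a'}$, all with $a'\ge a$. For $\ell=k$ there is a single block.

We apply Lemma 10 repeatedly, starting from the input bits with $\omega=1$, and maintain the following invariant.

> After layer $\ell$, the bits stored in $U_{\ell,a}$ sum to the parity of the input on $X_{\ell,a}$.

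In layer $\ell$, all positions of $U_{\ell,a}$ are assigned the same bin, and the $r$-th of them tests whether the sum in this bin is $2r-1$.

For $\ell=1$, the bin is $X_{1,a}$, and its sum is at most $2^ka=2|U_{1,a}|$. For $\ell\ge2$, the bin is the union of the workspaces of the blocks $X_{\ell-1,a'}\subseteq X_{\ell,a}$. By the invariant, its sum has the right parity and is at most $a\le|U_{\ell,a}|$.

In both cases, every possible odd sum is tested exactly once, which gives the invariant. The bins of one layer are disjoint. Each bin has all its indices above $2^{k-\ell+1}a$, so it precedes $U_{\ell,a}$, as Lemma 10 requires.

In layer $k+1$, the last position tests whether the bits in $U_{k,a_0}$ sum to 1. It then stores $\omega P$, where $\omega=(4n)^{-k-1}$ and $P$ is the parity of the first $n-p$ bits.

(b) We add a second head to the first two layers, in order to find the parity of the last $p$ bits. Let $S\in\{0,\dots,p-1\}$ be the sum of the input bits with indices $2,\dots,p$. In layer 1, the last position averages these bits as in Lemma 10. The result $h$ satisfies
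$$|(p-1)h-S|\le n^2e^{-2n}\le\tfrac14 .$$
For $p=1$ this holds for any $h$.

In layer 2, the position with index $\tau$ carries the number $e_\tau=\min\{\tau,p\}-1$ and the value $e_\tau\bmod2$. The last position gives it the logit
$$4n\big(2(p-1)h\,e_\tau-e_\tau^2\big).$$
Up to a term independent of $\tau$, this is $-4n\big((p-1)h-e_\tau\big)^2$. So the positions with $e_\tau=S$ exceed all others by at least $2n$, and rounding the result gives $S\bmod2$ exactly. The key is determined by $e_\tau$ and $n$. This head therefore has at most $p$ distinct keys, and its rank is at most $p$.

The feed-forward network of layer 3 computes $P'=|(S\bmod2)-x_n|$, the parity of the last $p$ bits. Finally, layer $k+2$ computes
$$
\mathrm{ReLU}(\omega P-P')+\mathrm{ReLU}(\omega-\omega P-1+P')=\omega\cdot(P\oplus P'),
$$
and $P\oplus P'$ is the parity of the whole input. All other heads have rank 1. ∎
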